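# Polynomial-Time Query Learning of Possibilistic Logic Theories from Conflicting Default Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the formulas and the stratification of a possibilistic logic theory can be learned efficiently from default rules, provided that the learner may ask questions. Our main result reduces this problem to the classical problem of learning a propositional theory with membership and equivalence queries. In particular, possibilistic Horn theories, and the rational closures of Horn defaults, are exactly learnable in polynomial time. Arbitrary clausal theories are learnable in expected polynomial time with a SAT oracle. The teacher need not be consistent. If its answers deviate from a theory with $m$ clauses in $E$ adversarially chosen situations, we find a theory that deviates from the teacher in only $O(E\log^3(2mE))$ situations, in time that remains polynomial in $E$. We also classify all clause languages according to whether learning from defaults is possible from random examples, requires queries, or is intractable.

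## 1 Introduction

A domain expert can usually tell whether Antarctic birds typically fly. It is much harder for the same expert to write down a prioritized theory from which all such judgements follow. Kuželka, Davis and Schockaert [2016] therefore proposed to learn a possibilistic logic theory from defaults that have been labeled as valid or invalid, for instance by crowd workers or by an approximate MAP solver. They bounded the number of examples that are needed. They also showed that even stratifying a given set of formulas is $\Sigma_2^P$-complete, and turned to a heuristic. This leaves open whether any efficient method can be guaranteed to recover a theory, especially when the labels contradict each other.

In this paper, we give such a method for a learner that may choose some of the defaults to be labeled. Both crowd workers and MAP solvers can answer questions of this kind. There are three obstacles. Answers never reveal a certainty weight. Some pairs of weights cannot be compared by any default whose antecedent is a conjunction of literals. Finally, when answers conflict, we have to decide which ones to give up, while seeing only a polynomial number of them.

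We make three contributions. First, we show that an algorithm which learns a class of clausal theories from interpretations can be turned into one which learns their stratifications from defaults. The result tolerates persistent adversarial errors, and the number of situations that it gives up is within a polylogarithmic factor of the number given up by the best theory in the class (Theorem 1). Second, we apply this reduction to Horn theories, to rational closure, to arbitrary clausal theories and to PAC learning. Third, we prove a trichotomy for clause languages (Theorem 2). It shows that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, learning from defaults with queries is tractable for exactly those languages in which reasoning with defaults is tractable.

## 2 Related work

Classical Horn theories are learnable in polynomial time with membership and equivalence queries, both from interpretations [Angluin et al., 1992] and from entailment [Frazier and Pitt, 1993]. The work closest to ours is that of Persia and Ozaki [2020], who transfer such results to possibilistic logic. Their teacher makes no errors, and tells the learner whether a formula is entailed *with a given numerical weight*. This is a monotonic relation, which gives direct access to each cut of the target. We follow them in running one classical learner per level. In our setting, however, the levels have to be constructed from non-monotonic answers. We are not aware of an earlier polynomial-time guarantee for learning possibilistic theories from defaults, with or without errors.

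Our error model is adapted from the malicious errors and finite exceptions of Angluin et al. [1997]. The idea of splitting the domain whenever a learner fails comes from Bisht et al. [2008]. For a classifier, exceptions can simply be kept in a table. Here we also want a consistent theory that needs few of them. Alon et al. [2026] learn rankings from partly untruthful counterexamples, but over an explicit list of items, whereas we rank exponentially many worlds.

Choosing the exceptions is an implicit hitting set problem, in the sense of Chandrasekaran et al. [2011], over a universe of exponential size. We use multiplicative updates as in online set cover [Alon et al., 2009], and region growing as in approximation algorithms for feedback sets [Leighton and Rao, 1999; Even et al., 1998]. Our trichotomy is in the spirit of the dichotomy of Dalmau [1999] for learning quantified formulas.

## 3 Background

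### 3.1 Possibilistic logic

We fix an alphabet of $n\geq1$ atoms and identify *worlds* with vectors in $\{0,1\}^n$. A *term* is a consistent set of literals, read as a conjunction. Within a formula, a world stands for the term that describes it. The empty clause is written $\bot$.

A possibilistic logic theory $\Theta$ is a finite set of weighted formulas [Dubois et al., 1994]. Only the order of the weights matters, so we use positive integers, and we call $\Theta$ a *stratification* of its set of formulas. The *rank* $\kappa_\Theta(w)$ of a world $w$ is the largest weight of a formula falsified by $w$, or $0$ if there is none. For a consistent formula $\alpha$, let $\kappa_\Theta(\alpha)$ be the least rank of a model of $\alpha$. Models of this rank are *typical* for $\alpha$.

The theory $\Theta$ *covers* the default $\alpha\mid\!\sim\beta$ if $(\Theta,\alpha)\vdash_{poss}\beta$, where the evidence $\alpha$ is placed above all formulas of $\Theta$. Equivalently, all worlds that are typical for $\alpha$ satisfy $\beta$. If $\alpha\wedge\neg\beta$ is consistent, this means that

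$$\kappa_\Theta(\alpha\wedge\neg\beta)>\kappa_\Theta(\alpha).$$

The covered defaults always satisfy System P [Kraus et al., 1990].

Let $\Delta_1,\dots,\Delta_k$ be the Z-ordering of a consistent set of defaults $\Delta$. Give $\neg\alpha\vee\beta$ the weight $j$ for each $\alpha\mid\!\sim\beta$ in $\Delta_j$. The resulting theory covers exactly the rational closure of $\Delta$. Its rank function is the pointwise least function from worlds to $\mathbb N$ under which all defaults in $\Delta$ hold [Pearl, 1990; Benferhat et al., 1992].

### 3.2 Learning theory

An algorithm that learns a classical theory $\mathcal T$ *from interpretations* has two kinds of queries [Angluin, 1988]. It may ask whether a world satisfies $\mathcal T$. It may also *propose* a formula, and if that formula is not equivalent to $\mathcal T$, it receives a world on which the two differ.

A deterministic algorithm $\mathcal A$ *learns* a class $\mathcal C$ of sets of clauses if there is a polynomial $t$ with the following property. For every $\mathcal T\in\mathcal C$ with at most $m$ clauses, and every choice of counterexamples, $\mathcal A$ proposes a formula equivalent to $\mathcal T$ within $t(n,m)$ steps. We always let the first proposal be $\bot$, so that the same holds for every inconsistent $\mathcal T$.

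A *solver* for $\mathcal A$ takes a conjunction of literals and proposals of $\mathcal A$, and returns a model or reports that there is none. A class $\mathcal C$ is *hereditary* if it is closed under deleting clauses, and under fixing the value of an atom and simplifying.

In PAC learning, the learner receives labeled examples from an unknown distribution. With probability at least $1-\delta$, it must output a hypothesis that has error at most $\varepsilon$ and can be evaluated in polynomial time.

## 4 Learning from Default Rules with Queries

We use the defaults that are handled by the heuristic of Kuželka et al. [2016], leaving out those that are logically valid.

**Definition 1 (Simple default).** A default $\alpha\mid\!\sim\beta$ is *simple* if $\alpha$ is a term, $\beta$ is a clause and $\alpha\wedge\neg\beta$ is consistent.

**Definition 2 (Teacher).** A *teacher* is a fixed but arbitrary function that accepts or rejects each simple default. A theory *agrees with the teacher on* a term $\alpha$ if, among the simple defaults with antecedent $\alpha$, it covers exactly the accepted ones. Otherwise, $\alpha$ is *faulty* for that theory.

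A *membership query* asks for the label of a simple default. An *equivalence query* consists of a possibilistic theory $H$ and a set $X$ of terms, called *exceptions*. It succeeds if $H$ agrees with the teacher on all terms outside $X$. Otherwise it returns a misclassified simple default whose antecedent is not in $X$.

Some situations may matter more than others, so we give each term a cost and write $c(X)=\sum_{\alpha\in X}c(\alpha)$. The basic case is $c\equiv1$. We consider the following task.

- **Given:** Integers $n,m,E\geq1$, an efficiently computable cost function $c$ with values in $\{1,\dots,E\}$, and access to a teacher. There is an unknown stratification $\Theta$ of an unknown theory $\mathcal T\in\mathcal C$ with at most $m$ clauses, whose set $F$ of faulty terms satisfies $c(F)\leq E$.
- **Do:** Find a possibilistic theory $H$ and a set $X$ of low cost such that $H$ agrees with the teacher on all terms outside $X$.

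**Theorem 1.** *Let $\mathcal C$ be hereditary and let $\mathcal A$ learn $\mathcal C$ from interpretations. Using membership queries, equivalence queries and a solver for $\mathcal A$, the task above can be solved deterministically in time polynomial in $n$, $m$ and $E$, with*

$$c(X)=O\big(c(F)\log^3(2mE)\big).$$

*If $F=\emptyset$, then $X=\emptyset$ and every formula of $H$ is a proposal of $\mathcal A$. In that case it suffices that $\mathcal C$ is closed under deleting clauses.*

The bound holds for every admissible $\Theta$, and hence for the best one. The following example shows why we cannot start by determining the levels of $\Theta$, even when the teacher makes no errors.

**Example 1.** Let $\Theta=\{(y\to z,\lambda),(z\to y,\lambda')\}$. A term that is consistent with both $y\wedge\neg z$ and $\neg y\wedge z$ mentions neither atom, and so has a model of rank $0$. Hence the same simple defaults are covered whether $\lambda<\lambda'$, $\lambda=\lambda'$ or $\lambda>\lambda'$.

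The proof has three parts. Section 4.1 shows that enough pairs of worlds can nevertheless be compared. Section 4.2 gives a procedure which, for a given $X$, either finds a theory or exhibits conflicting answers. Section 4.3 uses these conflicts to choose $X$. Throughout, we write $\kappa$ for $\kappa_\Theta$.

### 4.1 Comparing Worlds

For distinct worlds $u$ and $v$, let $[u,v]$ be the term consisting of the literals that hold in both. We write $u\trianglelefteq v$ if the teacher rejects $[u,v]\mid\!\sim\neg u$. When $[u,v]\notin F$, this says precisely that $u$ is typical for $[u,v]$, which implies $\kappa(u)\leq\kappa(v)$. We call $u$ and $v$ *tied* if $u\trianglelefteq v$ and $v\trianglelefteq u$.

For the analysis, we fix a *reason* for every world $w$. If $\kappa(w)>0$, it is a clause of weight $\kappa(w)$ that $w$ falsifies. Otherwise it is $\bot$. There are at most $m+1$ reasons.

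**Lemma 1.** *Let $u\neq v$ and $[u,v]\notin F$. If $v$ falsifies the reason of $u$, then $u\trianglelefteq v$. In particular, if $u$ and $v$ have the same reason, they are tied.*

*Proof.* Every literal of the reason of $u$ is false in both worlds, and hence in every model of $[u,v]$. All these models thus have rank at least $\kappa(u)$, so $u$ is typical for $[u,v]$. ∎

**Example 2.** Give $\mathit{bird}\to\mathit{flies}$ weight $1$, and give $\mathit{penguin}\to\mathit{bird}$ and $\mathit{penguin}\to\neg\mathit{flies}$ weight $2$. The two models of $\mathit{bird}\wedge\neg\mathit{flies}$ have the same reason. The learner discovers that their ranks are equal when it is told that flightless birds are neither typically penguins nor typically non-penguins.

Without errors, Lemma 1 gives a tie among any $m+2$ worlds. We will also need ties that avoid a set of forbidden terms, and it is essential that the number of worlds required grows *sublinearly* with the size of that set. We use a theorem of Woodall [1977] and of Hajela and Seymour [1985]: for $A,B\subseteq\{0,1\}^n$, with addition in $\mathbb Z^n$,

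$$|A+B|\geq(|A||B|)^{\log3/\log4}. \tag{1}$$

**Lemma 2.** *Let $Y$ be a set of terms and let $b\geq\max(1,|Y\cup F|)$. Every set of more than $3(m+1)b^{2/3}$ worlds contains a tied pair $u,v$ with $[u,v]\notin Y$.*

*Proof.* Some subset $Q$ of $s>3b^{2/3}$ of these worlds has a common reason. In particular $s\geq4$. The term $[u,v]$ and the vector $u+v$ determine each other, and $s$ elements of $Q+Q$ have the form $u+u$. By (1), the number of distinct terms $[u,v]$ with $u\neq v$ in $Q$ is therefore at least

$$s^{\log_23}-s\ \geq\ s^{3/2}-s\ \geq\ \tfrac12s^{3/2}\ >\ b.$$

One of them lies outside $Y\cup F$, and Lemma 1 applies. ∎

The learner will have to guess ranks, and by Example 1 it cannot always guess their order correctly. The next lemma shows that this does not matter. As long as a guess respects the comparisons among the worlds seen so far, each of its levels is almost explained by a subset of $\mathcal T\cup\{\bot\}$.

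**Lemma 3.** *Let $X$ be a set of terms, $b=|X\cup F|$, and $W$ a set of worlds. Suppose that $g:W\to\mathbb N$ satisfies $g(u)\leq g(v)$ whenever $u\trianglelefteq v$ and $[u,v]\notin X$. Then for every $i$ there is a set $\mathcal T_i\subseteq\mathcal T\cup\{\bot\}$ such that*

$$w\models\mathcal T_i\iff g(w)<i \tag{2}$$

*holds for all but at most $(m+1)b$ worlds $w\in W$.*

*Proof.* Let $U=\{u\in W: g(u)\geq i\}$. Let $\mathcal T_i$ consist of the clauses that are the reason of more than $b$ worlds in $U$.

Suppose that $w\in W\setminus U$ falsifies a clause of $\mathcal T_i$, and take distinct $u_0,\dots,u_b\in U$ that have this clause as their reason. The terms $[u_j,w]$ are distinct, so one of them lies outside $X\cup F$. For this $j$, Lemma 1 gives $u_j\trianglelefteq w$. Hence $g(w)\geq g(u_j)\geq i$, a contradiction. Thus (2) holds on $W\setminus U$.

It also holds for each world of $U$ whose reason is in $\mathcal T_i$. At most $b$ worlds remain for each other reason. ∎

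We will record what the teacher has said in a directed bipartite graph, with worlds on one side and terms on the other. An arc asserts that the rank of its tail is at most the rank of its head. A *strict* arc asserts that it is smaller. An arc is *warranted* if its assertion is true of $\kappa$ or its term is in $F$. For example, $u\trianglelefteq v$ warrants the arcs $u\to[u,v]\to v$.

A *conflict* is a simple cycle of warranted arcs, at least one of which is strict. The assertions along a conflict cannot all be true, so **every conflict contains a term from $F$**. From a closed walk of warranted arcs that includes a strict arc, we can extract a conflict by taking that arc and a simple path back to its tail.

Finally, we need to find typical worlds. For terms $\gamma\supseteq\alpha$, the procedure $\mathrm{Search}(\alpha,\gamma)$ goes through the atoms $y$ that do not occur in $\gamma$. It adds $\neg y$ to $\gamma$ if the teacher accepts $\alpha\mid\!\sim\neg(\gamma\wedge y)$, and adds $y$ otherwise. It returns the resulting world. If $\alpha\notin F$ and some model of $\gamma$ is typical for $\alpha$, each step preserves this property, so the result is typical for $\alpha$.

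### 4.2 Fitting a Theory

**Proposition 1.** *There is a procedure $\mathrm{Fit}(X)$ that runs in time polynomial in $n$, $m$ and $|X\cup F|$, and returns either a theory that agrees with the teacher outside $X$, or a conflict that avoids $X$.*

The procedure maintains a list of worlds, called *anchors*, and a set $K$ of *constraints*. Both are initially empty. A constraint is a walk of warranted arcs that avoids $X$ and leads from an anchor $a$ to an anchor $a'$. It stands for the inequality $g(a)\leq g(a')$, or for $g(a)<g(a')$ if it has a strict arc.

The *anchor of* a world $w$ is the first anchor $a$ such that either $a=w$, or $a$ is tied to $w$ and $[a,w]\notin X$. If there is none, $w$ is appended to the list and becomes its own anchor.

The work is divided into *phases*. Each phase has a guess $g$ of the ranks and a set $W$ of labeled worlds, and uses two operations.

- To *record* a walk $u\to\alpha\to v$, extend it along the two ties to a walk from the anchor of $u$ to the anchor of $v$. Add this constraint to $K$ and immediately start a new phase.
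- To *label* a world $w\notin W$, find its anchor $a$, set $g(a)=0$ if this anchor is new, and set $g(w)=g(a)$. If there are $u,v\in W\cup\{w\}$ with $[u,v]\notin X$, $u\trianglelefteq v$ and $g(u)>g(v)$, record $u\to[u,v]\to v$. Otherwise add $w$ to $W$. Labeling a world that is already in $W$ has no effect.

A *prefix* is a term that fixes the first $j$ atoms, for some $0\leq j\leq n$. For a prefix $\rho$, let $w^\rho$ be the world obtained by overwriting $w$ with $\rho$. A phase proceeds as follows.

1. If $K$ has no solution in $\mathbb N$, its constraints form a closed walk with a strict arc. Return a conflict from this walk. Otherwise let $g$ be the least solution, i.e. $g(a)$ is the largest number of strict constraints in a chain that ends at $a$. Let $k$ be the largest value of $g$, or $0$ if there are no anchors, and set $W=\emptyset$. For $i=1,\dots,k$, set $P_i=\{\top\}$ and start a fresh copy $\mathcal A_{i,\top}$ of $\mathcal A$.

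2. Run each copy $\mathcal A_{i,\rho}$, for $\rho\in P_i$, until it has a pending proposal $\varphi_{i,\rho}$. When it asks about a world $w$, label $w^\rho$, and answer that $w$ is a model iff $g(w^\rho)<i$. A copy *expires* if it halts or exceeds $t(n,m)$ steps in total. In that case, replace $\rho$ in $P_i$ by its two extensions by the next atom, and start a fresh copy for each.

3. Let $\varphi_i=\bigwedge_{\rho\in P_i}(\rho\to\varphi_{i,\rho})$ and $H=\{(\varphi_i,i):1\leq i\leq k\}$. Ask the equivalence query $(H,X)$. If it succeeds, return $H$.

4. Let $\alpha\mid\!\sim\beta$ be the counterexample. Construct a walk $u\to\alpha\to v$ as follows.
   - If the teacher accepts the default, let $u=\mathrm{Search}(\alpha,\alpha)$, let $v$ be typical for $\alpha\wedge\neg\beta$ according to $H$, and make the second arc strict.
   - If the teacher rejects it, let $u=\mathrm{Search}(\alpha,\alpha\wedge\neg\beta)$, and let $v$ be typical for $\alpha$ according to $H$.

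5. Label $u$ and $v$. Suppose that for some $w\in\{u,v\}$ and $i\leq k$, the statements $w\models\varphi_i$ and $g(w)<i$ have different truth values. Then give $w$ as a counterexample to the copy $\mathcal A_{i,\rho}$ with $w\models\rho$, and go to Step 2. If there are no such $w$ and $i$, record $u\to\alpha\to v$.

*Proof of Proposition 1.* We first check that the walk in Step 4 is warranted. Suppose $\alpha\notin F$. In the first case, $u$ is typical for $\alpha$ and $\kappa(\alpha)<\kappa(\alpha\wedge\neg\beta)\leq\kappa(v)$. In the second case, some model of $\alpha\wedge\neg\beta$ is typical for $\alpha$, so $u$ is again typical, and $\kappa(\alpha)\leq\kappa(v)$ since $v\models\alpha$. Moreover $\alpha\notin X$. All constraints are therefore warranted and avoid $X$, so any output is correct. It remains to bound the running time. Let $b=|X\cup F|$.

*Number of phases.* No two anchors are tied through a term outside $X$. By Lemma 2, there are at most $N=3(m+1)\max(1,b)^{2/3}$ anchors, and thus $k\leq N$.

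We claim that every recorded constraint is violated by the current $g$. This is clear if it is recorded while labeling. If it is recorded at the end of Step 5, then $g(u)=\kappa_H(u)$ and $g(v)=\kappa_H(v)$. In the first case of Step 4 the constraint is strict and $H$ does not cover the default, so

$$\kappa_H(v)=\kappa_H(\alpha\wedge\neg\beta)=\kappa_H(\alpha)\leq\kappa_H(u).$$

In the second case $H$ covers the default, so

$$\kappa_H(v)=\kappa_H(\alpha)<\kappa_H(\alpha\wedge\neg\beta)\leq\kappa_H(u).$$

This proves the claim. As $g$ satisfies all earlier constraints, no inequality is recorded twice, and there are at most $2N^2+1$ phases.

*Number of copies.* Fix a level $i$ and any moment of a phase. The current $W$ and $g$ satisfy the hypothesis of Lemma 3. Take $\mathcal T_i$ from that lemma, and let $Z$ be the set of worlds in $W$ for which (2) fails.

Labels do not change within a phase, and every answer given so far to $\mathcal A_{i,\rho}$ is based on a world of $W$ that satisfies $\rho$. If no world of $Z$ satisfies $\rho$, all these answers, including the counterexamples, are correct for the theory obtained from $\mathcal T_i$ by fixing the atoms of $\rho$. That theory is inconsistent, or is a member of $\mathcal C$ with at most $m$ clauses. Hence $\mathcal A_{i,\rho}$ has not expired. If $\rho$ fixes all atoms, the answers are correct for $\emptyset$ or for $\{\bot\}$, so such a copy never expires either.

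Each world satisfies exactly $n$ prefixes of length less than $n$. At most $n|Z|\leq n(m+1)b$ copies have therefore expired at level $i$. The moment was arbitrary, so this bound holds for the entire phase.

*Time per phase.* Each return from Step 5 to Step 2 makes some copy take a further step, and each copy is limited to $t(n,m)$ steps. A phase thus has polynomially many rounds and labels polynomially many worlds.

It remains to find a world that is typical for a term $\gamma$ according to $H$. Any two prefixes are nested or incompatible. The cells of the common refinement of $P_1,\dots,P_k$ are therefore members of these partitions (for $k=0$ we use the single cell $\top$). Within a cell, each $\varphi_i$ is equivalent to one proposal. With one call to the solver per cell, we can thus look for a model of $\gamma\wedge\varphi_j\wedge\dots\wedge\varphi_k$. A model for the least feasible $j\in\{1,\dots,k+1\}$ is typical. ∎

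Note that if $X=F=\emptyset$, then $Z$ is empty and no copy expires. Each $\varphi_i$ is then a single proposal, and no atom is ever fixed.

### 4.3 Choosing the Exceptions

We want a cheap set $X$ on which $\mathrm{Fit}$ succeeds. Giving up every term of every conflict would be wasteful, since a long conflict may contain only one faulty term. Instead, we spread the blame fractionally and then round it. For the rounding we use the following form of the region growing argument of Even et al. [1998]. A proof is given in the appendix.

**Lemma 4.** *Let $G$ be a directed graph in which some arcs are strict, and in which each vertex $v$ has a rational length $x(v)\geq0$ and an integer cost $c(v)\geq1$. Suppose that every cycle with a strict arc has total length at least $1$. Let $\mu=\sum_vc(v)x(v)$ and $M\geq\max(1,\mu)$. In polynomial time, we can find a set $X$ of vertices of positive length that meets every cycle with a strict arc and satisfies*

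$$c(X)\leq4\mu\ln(4M)(\log_2M+2).$$

*Proof of Theorem 1.* Let $L$ be the least positive integer such that

$$L>864(m+1)^3E^2\ell^2,\qquad\text{where }\ell=\lceil\log_2(LE)\rceil+1. \tag{3}$$

Then $L$ is polynomial in $m$ and $E$, and $\ell=O(\log(2mE))$.

We maintain a graph $G$ of warranted arcs, initially empty, and a length $x(\alpha)$ for every term, initially $0$. Worlds have length $0$ and cost $1$. Let $S$ be the set of terms of positive length. We repeat two steps.

**(a)** While $G$ has a conflict of length less than $1$, turn it into a conflict of length less than $1$ that has at most $L$ terms, as explained below. Then perform an *update*: for each term $\alpha$ of this conflict, set

$$x(\alpha)\leftarrow\begin{cases}1/(L\,c(\alpha))&\text{if }x(\alpha)=0,\\ (1+1/c(\alpha))\,x(\alpha)&\text{otherwise.}\end{cases}$$

**(b)** Use Lemma 4 to find a set $X\subseteq S$ that meets all conflicts of $G$, and call $\mathrm{Fit}(X)$. If it returns a theory $H$, output $H$ and $X$. Otherwise add the returned conflict to $G$.

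The test in (a) is a shortest path computation.

*Number of updates.* Every update involves a term of $F$. After the first update that involves a term $\alpha$, its length is at least $1/(LE)$. Every $c(\alpha)$ further updates that involve $\alpha$ at least double it. A term is only updated while its length is below $1$, so $\alpha$ is involved in at most $1+c(\alpha)\lceil\log_2(LE)\rceil\leq\ell\,c(\alpha)$ updates. There are thus at most $\ell\,c(F)\leq\ell E$ updates in total.

*Shortening a conflict.* By induction, each earlier update has added at most $L$ terms to $S$. Hence $|S|\leq\ell EL$ and $|S\cup F|\leq2\ell EL$.

Consider a conflict with more than $L$ terms. It has equally many worlds, so we can choose at least $L/2$ of its worlds of which no two are consecutive. By (3),

$$L/2>3(m+1)(2\ell EL)^{2/3}.$$

By Lemma 2, two of the chosen worlds $u,v$ are tied, with $[u,v]\notin S$. We find them with membership queries.

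These worlds cut the conflict into two paths, each of which has an interior world. We keep a path that contains a strict arc, say the one from $u$ to $v$. We replace the other by $v\to[u,v]\to u$, and add these two arcs to $G$. As $x([u,v])=0$, the resulting closed walk contains a conflict that has fewer worlds and no greater length. Repeating this gives a conflict with at most $L$ terms.

*Cost of the exceptions.* In an update, the terms of length $0$ increase $\mu=\sum_\alpha c(\alpha)x(\alpha)$ by at most $L\cdot(1/L)=1$. The other terms increase it by the sum of their lengths, which is below $1$. Therefore $\mu\leq2\ell\,c(F)$ at all times. With $M=2\ell E$, Lemma 4 gives

$$c(X)\leq8\ell\,c(F)\ln(8\ell E)\big(\log_2(2\ell E)+2\big)=O\big(c(F)\log^3(2mE)\big).$$

*Number of calls to Fit.* Consider a period without updates, during which $S$ is fixed. Call $(\alpha,\alpha')\in S\times S$ a *link* if $G$ has a nonempty walk from $\alpha$ to $\alpha'$ with no interior vertex in $S$. Call it a *strict link* if some such walk has a strict arc.

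Suppose that $\mathrm{Fit}(X)$ returns a conflict. If the conflict avoids $S$, it has length $0$ and causes an update. Otherwise, its vertices in $S$ cut it into segments. Each segment witnesses a link, and at least one witnesses a strict link.

Assume that all these links and strict links were already present in $G$. Joining their old witnesses gives a closed walk in the old graph that has a strict arc and visits the same vertices of $S$ as the returned conflict. Since $X\subseteq S$ and the returned conflict avoids $X$, this walk also avoids $X$. This contradicts the choice of $X$.

Each call that does not end the period thus creates a new link or a new strict link, which can happen at most $2|S|^2$ times. Together with the bound on the number of updates and Proposition 1, this shows that the running time is polynomial.

Finally, if $F=\emptyset$ there are no conflicts, so the first call $\mathrm{Fit}(\emptyset)$ returns a theory. The last claims of the theorem follow from the note after the proof of Proposition 1. ∎

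## 5 Applications

### 5.1 Horn Theories and Rational Closure

Horn theories form a hereditary class. The algorithm of Angluin et al. [1992] learns this class from interpretations in polynomial time, and only proposes Horn formulas. Its solver can thus be implemented in polynomial time, and Theorem 1 yields the following.

**Corollary 1.** *For stratifications of Horn theories, with clauses of any length, the guarantee of Theorem 1 is achieved in deterministic polynomial time. If the teacher makes no errors, the output is a possibilistic Horn theory that covers exactly the same simple defaults as the target.*

When the teacher makes errors, the output is only Horn within each of polynomially many cells. As the proof of Proposition 1 shows, we can still compute the rank of a term in polynomial time, and hence decide whether a simple default is covered.

By Example 1, simple defaults do not always determine the remaining ones. For rational closures, we can nonetheless recover the entire consequence relation.

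**Corollary 2.** *Let $\Delta$ be a consistent set of $m$ simple defaults $\alpha\mid\!\sim\beta$ such that each $\neg\alpha\vee\beta$ is a Horn clause. Suppose that the teacher answers according to the rational closure of $\Delta$. In polynomial time, we can learn a possibilistic Horn theory that covers exactly this rational closure, including its defaults with arbitrary antecedents and consequents.*

*Proof.* Let $\Theta$ be given by the Z-ordering of $\Delta$. We run $\mathrm{Fit}(\emptyset)$ with one addition. Before each equivalence query, we label $w_\chi=\mathrm{Search}(\neg\chi,\neg\chi)$ for every non-tautological clause $\chi$ of $H$. If $\kappa_H(w_\chi)\neq g(w_\chi)$, then $w_\chi$ is a counterexample for some copy, and we pass it on as in Step 5. The running time remains polynomial.

All constraints are true of $\kappa$, tied worlds have the same rank, and $g$ is the least solution. Hence $g\leq\kappa$ on $W$. For a clause $\chi$ at level $i$ of the output, we obtain

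$$i\leq\kappa_H(w_\chi)=g(w_\chi)\leq\kappa(w_\chi)=\kappa(\neg\chi).$$

It follows that $\kappa_H\leq\kappa$ on all worlds. Conversely, $H$ covers $\Delta$, so $\kappa_H\geq\kappa$ by the minimality property in Section 3.1. ∎

### 5.2 Arbitrary Clausal Theories

The $\Sigma_2^P$-hardness proof of Kuželka et al. [2016] also applies to sets of clauses: take the matrix of their quantified formula in DNF, and use one clause per disjunct. With queries, however, a SAT oracle suffices.

**Corollary 3.** *Suppose that a SAT oracle is available.*

1. *If the set of clauses $\mathcal T$ is known and the teacher makes no errors, a stratification of a subset of $\mathcal T$ that agrees with the teacher on all terms can be learned in deterministic polynomial time.*
2. *For the class of all clausal theories, the guarantee of Theorem 1 on $H$ and $X$ is achieved in expected polynomial time. Here the formulas of $H$ need not be clauses.*

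*Proof.* For the first claim, let $\mathcal C$ consist of the subsets of $\mathcal T$. After proposing $\bot$, the learner $\mathcal A$ proposes the clauses of $\mathcal T$ that hold in all counterexamples so far. Each further counterexample removes a clause, so Theorem 1 applies. If the output contains $(\bot,i)$, we delete all formulas of weight at most $i$, which does not change the order of the worlds. Of each remaining clause we keep the highest occurrence.

For the second claim we use the randomized halving method of Bshouty et al. [1996]. A copy of $\mathcal A$ considers the set $V$ of $m$-tuples of clauses that are consistent with its counterexamples. Initially $|V|\leq4^{mn}$. With a SAT oracle, it can test whether $V$ is empty, and sample uniformly from $V$ by repeating a polynomial-time trial that succeeds with constant probability [Bellare et al., 2000]. It proposes the majority vote of $8n+9$ samples, written as a formula of polynomial size.

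Call a proposal *good* if, on every world, its value is shared by at least a quarter of $V$. By Hoeffding's inequality and a union bound, a proposal fails to be good with probability at most $2^n\exp(-(8n+9)/8)<1/2$. A counterexample to a good proposal removes at least a quarter of $V$, so a copy makes $O(mn)$ good proposals.

We now let a copy expire only when $V$ becomes empty. A copy whose answers are correct for an inconsistent theory, or for a theory with at most $m$ clauses, still never expires. The bounds on the numbers of phases and copies therefore hold for all random choices. The number of proposals of each copy is dominated by a sum of $O(mn)$ geometric variables, so the expected running time is polynomial. ∎

### 5.3 Learning from Random Examples and Membership Queries

Equivalence queries can be replaced by a labeled sample. The costs in Theorem 1 then let us control the expected error of the theory $H$ itself, without a table of exceptions.

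**Corollary 4.** *In the setting of Theorem 1, suppose that $|F|\leq e$ for a known $e\geq1$. Let $D$ be any distribution on simple defaults, and let $\eta$ be the probability that the antecedent of a random default lies in $F$. Using random examples instead of equivalence queries, we can find, with probability at least $1-\delta$, a theory whose error with respect to the teacher is*

$$O\big((\eta+\varepsilon)\log^3(2me/\varepsilon)\big).$$

*The running time is polynomial in $n$, $m$, $e$, $1/\varepsilon$ and $\log(1/\delta)$. If $F=\emptyset$, the error is at most $\varepsilon$.*

*Proof.* Let $\theta=\varepsilon/e$, and let $D(\alpha)$ be the probability of the antecedent $\alpha$. Singletons have VC dimension $1$. With probability at least $1-\delta/2$, a sample of polynomial size thus gives empirical frequencies $\hat D$ with $|\hat D(\alpha)-D(\alpha)|\leq\theta$ for all $\alpha$.

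Set $c(\alpha)=1+\lceil\hat D(\alpha)/\theta\rceil$ and $E=\lceil3e/\varepsilon\rceil$. Both $c(F)$ and each $c(\alpha)$ are at most $2e+1/\theta\leq E$. When the estimates are accurate, we also have

$$D(\alpha)\leq\theta\,c(\alpha)\qquad\text{and}\qquad\theta\,c(F)\leq3\varepsilon+\eta.$$

Following Angluin [1988], we simulate the $j$-th equivalence query by looking for a counterexample among $\lceil\varepsilon^{-1}\ln(2^{j+1}/\delta)\rceil$ fresh examples, and we stop if there is none. With probability at least $1-\delta/2$, the errors of the output on antecedents outside $X$ have probability at most $\varepsilon$. The total error is then at most $\varepsilon+\theta\,c(X)$. The claim follows, as the bound of Theorem 1 holds for every set $X$ that the algorithm uses. ∎

## 6 Classification of Clause Languages

A clause has *type* $(p,q)$ if it has $p$ positive and $q$ negative literals. A *clause language* $\Gamma$ is a possibly infinite set of types that is closed under decreasing $p$ or $q$. It is *Horn* if all its types have $p\leq1$, and *dual Horn* if they all have $q\leq1$. We call $\Gamma$ *narrow* if

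- all its types have $p+q\leq2$, or
- it is finite, and each of its types is $(1,0)$, $(1,1)$ or of the form $(0,q)$, or
- it satisfies the previous condition after exchanging $p$ and $q$.

**Theorem 2.** *Consider polynomial-time PAC learning of possibilistic theories over $\Gamma$ from correctly labeled simple defaults.*

1. *If $\Gamma$ is narrow, learning is possible from random examples alone.*
2. *If $\Gamma$ is Horn or dual Horn but not narrow, learning is possible with membership queries. Without them, it is at least as hard as PAC learning DNF formulas.*
3. *In all other cases, learning is impossible even with membership queries, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The hypotheses in the first case are decision lists. Both hardness results apply to arbitrary efficiently evaluable hypotheses. PAC learning DNF formulas is intractable under an assumption on refuting random $k$-SAT formulas [Daniely and Shalev-Shwartz, 2016].

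*Proof.* (1) Let $k\geq2$ bound the length of the clauses in $\Gamma$. The clauses of length at most $2$ are closed under resolution. So is the family consisting of the types $(1,0)$, $(1,1)$ and $(0,q)$ with $q\leq k$, and so is its mirror image. Every non-tautological clause entailed by a set of clauses is subsumed by a clause derivable by resolution. Hence, if a cut of $\Theta$ is inconsistent with a term $\gamma$, it is inconsistent with a subterm of at most $k$ literals. This gives

$$\kappa(\gamma)=\max\{\kappa(\sigma):\sigma\subseteq\gamma,\ |\sigma|\leq k\}.$$

For each term $\sigma$ with at most $k$ literals, form the rules "if $\sigma\subseteq\alpha$, reject" and "if $\sigma\subseteq\alpha\wedge\neg\beta$, accept". Sort them by decreasing $\kappa(\sigma)$, with the rejecting rules first within each rank. The first rule that applies to $\alpha\mid\!\sim\beta$ has rank $\kappa(\alpha\wedge\neg\beta)$, and it rejects iff $\kappa(\alpha)$ equals this rank. The target is thus a decision list over $O(n^k)$ known features, which is PAC learnable in polynomial time [Rivest, 1987].

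(2) By symmetry, let $\Gamma$ be Horn. Learnability with queries follows from Corollaries 1 and 4. As $\Gamma$ is not narrow, it contains $(1,2)$ or it contains all types $(0,q)$.

Let $f$ be a DNF formula with $s$ disjuncts over $r$ variables. Take an atom $y_l$ for each literal $l$, an atom $z$, and $rs$ auxiliary atoms. Map an input $w$ of $f$ to the term $\alpha_w=\{y_l:w\models l\}$. All clauses below have weight $1$.

If $\Gamma$ contains all $(0,q)$, use the clause $\neg z\vee\bigvee_{l\in\tau}\neg y_l$ for each disjunct $\tau$. Then $\alpha_w\mid\!\sim\neg z$ is covered iff $f(w)=1$. If $\Gamma$ contains $(1,2)$, express each implication $\bigwedge_{l\in\tau}y_l\to z$ as a chain of definite clauses with at most two premises, using separate auxiliary atoms. Then $\alpha_w\mid\!\sim z$ is covered iff $f(w)=1$. In both cases the map on examples does not depend on $f$, so a learner for defaults yields a learner for DNF formulas.

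(3) Here $\Gamma$ contains $(2,0)$, $(0,2)$ and a type with $p+q=3$. Take a language in NP and an input length $r$. Encode its verifying circuit by clauses with at most three literals, using one atom per gate and an output atom $z$. Every assignment to the inputs of the circuit extends to a model.

For each atom $y$, add an atom $y'$ and the clauses $y\vee y'$ and $\neg y\vee\neg y'$. Every literal now has an equivalent of the opposite sign, so all clauses can be rewritten with types in $\Gamma$. Give them weight $1$. If the term $\alpha_w$ describes an instance $w\in\{0,1\}^r$, then $\alpha_w\mid\!\sim\neg z$ is covered iff $w$ is not in the language.

We conclude as in Schapire [1990]. If a learner exists, then for every distribution on instances, some circuit of a fixed polynomial size has error at most $1/4$. By the minimax theorem, some distribution on these circuits is correct on every instance with probability at least $3/4$. The majority vote of $O(r)$ suitable circuits then decides all instances of length $r$. ∎

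Deciding whether a simple default is covered takes polynomial time in the first two cases. The last construction shows that it is coNP-hard in the third. With membership queries, the boundary for learning therefore coincides with the boundary for reasoning.

## 7 Conclusions

We have shown that, for hereditary classes of clausal theories, learning a stratified theory from defaults with queries reduces in polynomial time to learning a classical theory from interpretations. This remains true when the answers conflict, and the learned theory then gives up nearly as few situations as the best theory in the class. For Horn theories the algorithm needs no SAT oracle, and membership queries cannot be dropped unless DNF formulas are PAC learnable.

Our results are theoretical, and we have not optimized the polynomials involved. Errors are counted per antecedent, and the running time grows with their number, so the results do not cover a teacher who errs in exponentially many situations. We leave open whether the logarithmic factors can be reduced, and whether the output can be kept Horn when the teacher makes errors.

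## Appendix A: Proof of Lemma 4

For a set of vertices $U$, write $\mu(U)=\sum_{v\in U}c(v)x(v)$. We start with $X=\emptyset$ and maintain a partition of the remaining vertices, such that every cycle that avoids $X$ lies within one part. Initially there is a single part.

Suppose that a part $P$ contains a cycle with a strict arc $s\to t$. We work in the subgraph induced by $P$. Then $\mu(P)\geq1$, and every path from $t$ to $s$ has length at least $1$, counting both of its ends.

For each $v$ reachable from $t$, let $d(v)$ be the least length of a path from $t$ to $v$, and let $I(v)$ be the interval $[d(v)-x(v),d(v))$. Define

$$B(r)=\{v:d(v)\leq r\},\qquad C(r)=\{v:r\in I(v)\},\qquad V(r)=\int_0^rc(C(y))\,dy.$$

Every arc that leaves $B(r)$ ends in $C(r)$, and all vertices in $C(r)$ have positive length. The intervals along a shortest path from $t$ to $s$ cover $[0,1)$. For $0\leq r<1$, the set $C(r)$ is thus nonempty, and

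$$r\leq V(r)\leq\mu(B(r)\cup C(r))\leq M.$$

It follows that

$$\int_{1/4}^{1/2}\frac{c(C(r))}{V(r)}\,dr=\ln\frac{V(1/2)}{V(1/4)}\leq\ln(4M).$$

For some $r\in[1/4,1/2)$, the sets $B=B(r)$ and $C=C(r)$ therefore satisfy

$$c(C)\leq4\ln(4M)\,\mu(B\cup C). \tag{4}$$

These sets change only at endpoints of the intervals, so we can find them in polynomial time by minimizing $c(C)/\mu(B\cup C)$.

Applying the same argument from $s$ in the reversed graph gives sets $B'$ and $C'$ that also satisfy (4). A common vertex of $B$ and $B'$ would give a path from $t$ to $s$ of length less than $1$. Hence they are disjoint, and by symmetry we may assume $\mu(B)\leq\mu(P)/2$.

We add $C$ to $X$, and replace $P$ by the two parts $B$ and $P\setminus(B\cup C)$. No cycle that avoids $X$ meets both. As $C\neq\emptyset$, the process ends after at most as many rounds as there are vertices, and $X$ then meets every cycle with a strict arc.

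By (4), we can pay for $C$ by charging $4\ln(4M)\,c(v)x(v)$ to each $v\in B\cup C$. A vertex is charged at most once as a member of $C$. Whenever it is charged as a member of $B$, the value of $\mu$ on its part, which was between $1$ and $M$, is at least halved. Each vertex is thus charged at most $\log_2M+2$ times, which gives the stated bound. ∎
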